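# Boundary Output Feedback Stabilization of 1-D Reaction-Diffusion PDEs under Any Unknown Bounded Continuous Measurement Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a general 1-D reaction-diffusion PDE with known coefficients, actuated at one end. Its Dirichlet or Neumann trace at the other end is received with an unknown time-varying delay and without time stamps. For any prescribed rate $\delta$, we construct a single finite-dimensional hybrid controller that, in the absence of noise, makes the state decay at rate $\delta$ in $H^1$ norm for every bounded continuous delay. The controller uses no bound on the delay or on its rate of variation. When a bound $h$ on the delay is known, a simpler version is input-to-state stable with respect to measurement noise. It also tolerates jumps of the delay up to $c_*e^{-(\mu_1+\delta)h/2}$, where $\mu_1$ is the largest open-loop eigenvalue. For an unstable plant and large $h$, this jump size is optimal among all causal controllers, up to a factor independent of $h$.

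**Keywords:** Reaction-diffusion PDEs, output feedback, unknown time-varying delay, boundary control, fundamental limitations.

## 1. Introduction

A measurement that travels through a transport process or a network reaches the controller late, and its age is often variable and unknown. Predictors compensate long delays, but they need to know this age. For an unstable plant the requirement is severe, because the prediction amplifies a timing error exponentially.

For reaction-diffusion PDEs, Lhachemi and Prieur (2021, Theorems 3.1 and 4.1) proved that a boundary measurement with an arbitrarily long delay suffices for exponential stabilization in $H^1$ norm, provided the delay is constant and exactly known. They combine a predictor with a finite-dimensional observer of the type introduced by Katz and Fridman (2020). In this paper we keep their plants, sensors and arbitrary decay rate $\delta$, and we remove both assumptions on the delay. Let $\mu_1$ be the largest open-loop eigenvalue. We prove three results.

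1. If a bound $h$ is known, one controller handles all delays with values in $[0,h]$ whose jumps do not exceed $c_*e^{-(\mu_1+\delta)h/2}$. The delay may vary arbitrarily fast and may reverse the order of the data. The dimension of the controller is independent of $h$, and the closed loop has a linear gain from measurement noise. For both sensors the estimate involves only the $H^1$ norm of the initial state and the initial command, whereas the Neumann estimate of Lhachemi and Prieur involves the $H^2$ norm.
2. For continuous delays and noise-free measurements, the bound is not needed either. One controller achieves the rate $\delta$ for all bounded delays. In the Neumann case, this estimate does involve the $H^2$ norm of the initial state.
3. If $\mu_1>0$ and $h$ is large, no causal controller achieves the rate $\delta$ against jumps of size $\Delta=C^*e^{-(\mu_1+\delta)h/2}$, even if the delay is known to stay in $[h-\Delta,h]$.

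The constants $c_*$ and $C^*$ are independent of $h$. The design rests on the fact that a continuous delay changes the time at which a peak of the output is seen, but not its height. The controller therefore creates peaks and reads the state from their heights. It is nonlinear and uses a clock. Some such departure from classical observers is unavoidable: Corollary 5.2 shows that, for unstable plants and large $h$, they cannot give an estimate that is uniform over continuous delays.

Fast-varying output delays in parabolic PDEs were treated by Katz and Fridman (2021, 2022) and by Wang and Fridman (2024). There the output delay is known, and feasibility is guaranteed when it is small. For finite-dimensional plants, Karafyllis and Krstic (2013) allow small unknown perturbations, of unrestricted rate, of a constant input delay. Large unknown constant delays can be handled by periodic feedback (Miller & Davison, 2005), but not in general by linear time-invariant feedback (Middleton & Miller, 2007). Zhang, Fridman, and Wang (2026) allow a large unknown fast-varying measurement delay for a single integrator, and point out that their argument does not cover a nonzero drift. Limits on clock offsets under linear time-invariant control are given by Wakaiki, Okano, and Hespanha (2017). We know of no earlier result that covers all bounded continuous delays for an exponentially unstable plant.

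Several of our tools are borrowed. The open-loop inputs come from the flatness method (Laroche, Martin, & Rouchon, 2000; Martin, Rosier, & Rouchon, 2016). Their amplitude is adjusted by the zooming technique of quantized control (Brockett & Liberzon, 2000; Liberzon & Nešić, 2007). Changing a guess after a failed test is standard in switching adaptive control (Fu & Barmish, 1986). The impossibility proof is in the spirit of data-rate theorems (Nair & Evans, 2004) and of search with delayed answers (Ambainis, Bloch, & Schweizer, 2002).

Section 2 sets up the problem. Sections 3 and 4 treat a known and an unknown bound on the delay, respectively. Section 5 proves the optimality of the jump size, Section 6 adds an input delay, and Section 7 concludes. Two technical lemmas are proved in the Appendix.

## 2. Definitions and problem setting

### 2.1. Definitions and properties

#### 2.1.1. Notation

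For vectors, $|\cdot|$ is the $\ell^1$ norm and $|\cdot|_\infty$ is the maximum norm. For functions, $\|\cdot\|_\infty$ is the supremum of the absolute value.

We write $\mathcal G$ for the Gevrey class of order $3/2$. It consists of the $f\in\mathcal C^\infty(\mathbb R)$ such that, on each compact interval, $|f^{(j)}|\le C^{j+1}(j!)^{3/2}$ for some $C$ and all $j$. This algebra contains the real analytic functions as well as cut-off functions. We fix $\chi\in\mathcal G$ with $0\le\chi\le1$, $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$.

#### 2.1.2. Properties of Sturm-Liouville operators

Throughout the paper, $\theta_1,\theta_2\in[0,\pi/2]$, $p\in\mathcal C^2([0,1])$ with $p>0$, and $\tilde q\in\mathcal C^0([0,1])$. Set
$$\mathcal Af=(pf')'-\tilde qf,$$
$$\mathcal B_0f=\cos\theta_1 f(0)-\sin\theta_1f'(0),\qquad \mathcal B_1f=\cos\theta_2f(1)+\sin\theta_2f'(1).$$
The sensor is either $\mathcal Cf=f(0)$ with $\theta_1\in(0,\pi/2]$ (Dirichlet case), or $\mathcal Cf=f'(0)$ with $\theta_1\in[0,\pi/2)$ (Neumann case). In both cases, $\mathcal B_0f$ and $\mathcal Cf$ determine $f(0)$ and $f'(0)$.

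On $\{f\in H^2(0,1):\mathcal B_0f=\mathcal B_1f=0\}$, the operator $\mathcal A$ is self-adjoint, with simple eigenvalues $\mu_1>\mu_2>\cdots$. Its eigenfunctions $\psi_n$ form an orthogonal basis of $L^2(0,1)$, and we can normalize them by $\mathcal C\psi_n=1$.

Classical asymptotics give $\inf_n(\mu_n-\mu_{n+1})>0$ and $\sum_n(1+|\mu_n|)^{-1}<\infty$. Under these two conditions, the biorthogonal estimates of Fattorini and Russell (1971, 1974) state the following. For each $\epsilon>0$ there is $C_\epsilon$ such that every series $v(s)=\sum_nv_ne^{\mu_ns}$ converging in $L^2(0,1)$ satisfies $|v_n|\le C_\epsilon e^{\epsilon|\mu_n|}\|v\|_{L^2(0,1)}$. Taking $\epsilon=1/2$, we see that whenever $\mu_{N+1}<-\delta<0$, there is $C_0$ such that
$$\sum_{n\le N}|v_n|+\sup_{s\ge1}e^{\delta s}\Big|\sum_{n>N}v_ne^{\mu_ns}\Big|\le C_0\sup_{[0,1]}|v|.\tag{1}$$

#### 2.1.3. Trajectories with a prescribed output

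Let $g_0$ solve $\mathcal Ag_0=0$, $\mathcal B_0g_0=0$, $\mathcal Cg_0=1$. For $j\ge1$, let $g_j$ solve $\mathcal Ag_j=g_{j-1}$, $g_j(0)=g_j'(0)=0$. For $f\in\mathcal G$ define
$$Z[f](t)=\sum_{j\ge0}f^{(j)}(t)g_j,\qquad U[f](t)=\mathcal B_1Z[f](t).$$
The next lemma is the classical flatness parametrization. A proof is recalled in the Appendix.

**Lemma 2.1.** *For $f\in\mathcal G$, the function $Z=Z[f]$ belongs to $\mathcal C^\infty(\mathbb R;\mathcal C^2([0,1]))$ and satisfies $Z_t=\mathcal AZ$, $\mathcal B_0Z=0$ and $\mathcal CZ=f$. If $f(t)=e^{\mu_nt}$, then $Z[f](t)=e^{\mu_nt}\psi_n$ and $U[f]=0$.*

### 2.2. Problem setting and spectral reduction

#### 2.2.1. Problem setting

The plant is
$$z_t=\mathcal Az,\qquad\mathcal B_0z(t)=0,\qquad\mathcal B_1z(t)=u(t),\qquad z(0)=z_0.\tag{2}$$
An *initial condition* consists of $z_0\in H^2(0,1)$ with $\mathcal B_0z_0=0$, and of a bounded continuous output history $y_0:(-\infty,0]\to\mathbb R$. The initial command is $u_0=\mathcal B_1z_0$.

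The undelayed output is $\xi(t)=\mathcal Cz(t)$ for $t\ge0$, and $\xi(t)=y_0(t)$ for $t<0$. The controller receives only
$$y(t)=\xi(t-\tau(t))+\nu(t),\tag{3}$$
where $\nu$ is a bounded noise and $\tau$ is unknown.

We denote by $\mathcal T(h,\Delta)$ the set of right-continuous functions $\tau:[0,\infty)\to[0,h]$ that have left limits and satisfy $|\tau(t)-\tau(t^-)|\le\Delta$ for all $t>0$. Thus $\mathcal T(h,0)$ consists of all continuous delays bounded by $h$. Jumps account, for example, for sampling at unknown instants at most $\Delta$ apart.

#### 2.2.2. Spectral reduction

Except in Section 5, we fix $\delta>0$ and $N\ge1$ such that
$$\mu_{N+1}<-\delta<\mu_1.\tag{4}$$
If $\mu_1\le-\delta$, no feedback is needed. Write $z(t)=\sum_nz_n(t)\psi_n$.

Our controllers begin by applying $u(t)=u_0(1-\chi(t))$ on an interval $[0,t_1]$ with $t_1>2$. Subtracting $x^2u(t)/(\cos\theta_2+2\sin\theta_2)$ from $z$ gives homogeneous boundary conditions and a source that is smooth in time with values in $L^2$. Standard estimates for analytic semigroups (Pazy, 1983) then yield
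$$\sup_{[0,t_1]}\|z(t)\|_{H^m}\le C(t_1)\big(\|z_0\|_{H^m}+|u_0|\big),\qquad m=1,2.\tag{5}$$
Define the free residual and its output by
$$z^R(t)=\sum_{n>N}z_n(1)e^{\mu_n(t-1)}\psi_n,\qquad\zeta(t)=\mathcal Cz^R(t).$$
The graph norm of $\mathcal A$ is equivalent to the $H^2$ norm. Hence the series converges in $H^2$ uniformly for $t\ge2$, and (4) gives
$$\|z^R(t)\|_{H^2}+|\zeta(t)|\le Ce^{-\delta t}\|z(1)\|_{L^2},\qquad t\ge2.\tag{6}$$

## 3. Case of a known bound on the delay

### 3.1. Control strategy

The controller works in cycles of length $h+2$. It adds $N$ peaks to the output during one time unit, waits $h$ time units, and then uses one time unit to cancel its estimate of the first $N$ modes.

**The decoder.** This part of the design is independent of $h$. For $a\in\mathbb R^N$ let $f_a(s)=\sum_{n\le N}a_ne^{\mu_ns}$. Put $w=1/(8N)$ and $s_i=(8i-6)w$ for $1\le i\le N$.

The matrix $(e^{\mu_ns_i})_{i,n}$ is the product of an invertible Vandermonde matrix and an invertible diagonal matrix. So we can fix $\sigma,\beta>0$ such that, for all $a$,
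$$\max_i|f_a(s_i)|\ge2\sigma|a|,\qquad|f_a'|,\,|f_a''|\le\beta|a|\ \text{ on }[0,1].\tag{7}$$
Set $\Delta_0=\min(w/2,\sigma/\beta)$ and $\kappa=\beta/\Delta_0$. For $|a|\le1$ define $\Phi(a)\in\mathbb R^N$ by
$$\Phi_i(a)=\max_{|s-s_i|\le2w}\big\{f_a(s)-\kappa(s-s_i)^2\big\}.\tag{8}$$
For $v\in\mathbb R^N$, let $\mathcal D(v)$ be the lexicographically smallest minimizer of $|\Phi(a)-v|_\infty$ over $|a|\le1$. The following lemma is proved in the Appendix.

**Lemma 3.1.** *Let $|a|\le1$, and let $s^*$ be a maximizer in (8). Then $|s^*-s_i|\le\Delta_0$ and*
$$f_a(s)-\kappa(s-s_i)^2\ge\Phi_i(a)-2\kappa(s-s^*)^2,\qquad s\in[0,1].\tag{9}$$
*Moreover, for every $v\in\mathbb R^N$,*
$$|\mathcal D(v)-a|\le\tfrac2\sigma|v-\Phi(a)|_\infty.\tag{10}$$

**The probe.** Given $h>0$, define
$$\begin{gathered}T=h+2,\qquad\rho=e^{-\delta T},\qquad E=\max(1,e^{\mu_1T}),\\ H=2E/\rho+\kappa,\qquad H_i=4iH\quad(0\le i\le N),\qquad\Lambda=H_N+2H,\\ \eta=\min\big(1,\tfrac\sigma4e^{-(\mu_1+\delta)T}\big),\qquad\Gamma=E(1+3/\sigma)+1/\eta.\end{gathered}\tag{11}$$
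Fix $b\in\mathcal G$ with $0\le b\le1$, $b=1$ on $[-w,w]$ and $b=0$ outside $(-2w,2w)$. The probe is
$$P(s)=\sum_{i=1}^N\Big\{b(s-s_i)\big(H_i-\kappa(s-s_i)^2\big)-H_i\,b(s-s_i-4w)\Big\}.$$
Its $2N$ terms do not overlap. The $i$-th peak is nonnegative, has height $H_i$, and is followed by a trough of depth $H_i$. In particular, $P$ is supported in $[0,1]$ and $|P|\le H_N$.

**The feedback.** Let $t_k=kT$ for $k\ge1$, and let $\chi_h(s)=\chi(s-h-1)$. Choose any $r_1\ge0$. After the initial phase of Section 2.2.2, apply during cycle $k$
$$u(t_k+s)=r_kU[P](s)-U[\chi_hf_{\hat a_k}](s),\qquad0\le s\le T.\tag{12}$$
The estimate $\hat a_k$ is computed from the peak values
$$m_{k,i}=\sup\Big(\{0\}\cup\Big\{y(t):t\in[t_k,t_k+h+1],\ \inf_{[t_k,t]}y>-(H_i-2H)r_k\Big\}\Big)\tag{13}$$
by
$$\hat a_k=r_k\,\mathcal D\big((m_{k,i}/r_k-H_i)_{1\le i\le N}\big),\tag{14}$$
with $\hat a_k=0$ if $r_k=0$. In all cases $|\hat a_k|\le r_k$. Finally, with $Y_k=\sup_{[t_k,t_{k+1}]}|y|$, set
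$$r_{k+1}=\begin{cases}\rho r_k&\text{if }Y_k\le\Lambda r_k,\\ \Gamma Y_k&\text{otherwise.}\end{cases}\tag{15}$$
In the second case we say that cycle $k$ raises an *alarm*.

**Remark 1.** The value $m_{k,i}$ is a running maximum that is frozen when $y$ enters the $i$-th trough. Besides its clock, the controller therefore stores only a vector $X(t)\in\mathbb R^{N+3}$. It consists of $r_k$, the $N$ running maxima, the running minimum of $y$, and the running maximum of $|y|$. The last $N+2$ entries are reset at each $t_k$, and they are bounded in absolute value by $Y_k$ during cycle $k$. Before $t_1$ we set $X=(r_1,0,\dots,0)$.

**Remark 2.** By Lemma 2.1, the two terms in (12) are smooth and supported in $[0,1]$ and $[h+1,T]$, respectively. Each is determined by the time it starts. Hence $u$ is causal and smooth, and the closed loop has a unique global classical solution, obtained by solving (2) on successive intervals.

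### 3.2. Truncated model for stability analysis

Let $a_k=(z_n(t_k))_{n\le N}$ and $F_k=f_{a_k}+r_kP-\chi_hf_{\hat a_k}$. We claim that
$$z(t_k+s)=Z[F_k](s)+z^R(t_k+s),\qquad0\le s\le T,\tag{16}$$
$$a_{k+1,n}=e^{\mu_nT}(a_{k,n}-\hat a_{k,n}),\qquad n\le N.\tag{17}$$
Suppose that $z(t_k)=\sum_{n\le N}a_{k,n}\psi_n+z^R(t_k)$, which is true for $k=1$. By Lemma 2.1, the right-hand side of (16) solves the PDE with input (12). It equals $z(t_k)$ at $s=0$, because $P$ and $\chi_h$ vanish there to infinite order. Uniqueness gives (16). At $s=T$, the functions $P$ and $1-\chi_h$ vanish to infinite order. This gives (17) and the induction hypothesis for $k+1$. Thus a completed cycle leaves no spillover on the modes $n>N$.

Put $F=\xi-\zeta$ on $[2,\infty)$, so that $F(t_k+s)=F_k(s)$ for $s\in[0,T]$. Old data and disturbances are measured by
$$S_k=\sup_{[t_k-h,t_k]}|F|,\qquad e_k=\sup_{t\ge t_k-h}|\zeta(t)|+\|\nu\|_\infty.$$
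Since $t_{k+1}-h\ge t_k+1$, the probe does not contribute to $S_{k+1}$. Therefore
$$|a_{k+1}|,\ S_{k+1}\le E(|a_k|+r_k).\tag{18}$$
From (3) we also get
$$Y_k\le S_k+E(|a_k|+r_k)+\Lambda r_k+e_k.\tag{19}$$

For the rest of this section, let $\tau\in\mathcal T(h,\Delta)$ with
$$0\le\Delta\le c_*e^{-(\mu_1+\delta)h/2},\qquad c_*=\min\Big(\Delta_0,\ \sqrt{\tfrac{\sigma}{8\kappa}}\,e^{-(\mu_1+\delta)}\Big).\tag{20}$$
Then $\Delta\le\Delta_0$ and $2\kappa\Delta^2\le\frac\sigma4e^{-(\mu_1+\delta)T}$. During cycle $k$ we write $\varphi(t)=t-\tau(t)-t_k\in[-h,T]$.

**Lemma 3.2.** *For each $s\in(0,1]$ there is $t^s\in(t_k,t_k+h+1]$ such that $\varphi<s$ on $[t_k,t^s)$ and $\lim_{t\uparrow t^s}\varphi(t)\in[s-\Delta,s]$. Moreover,*
$$\sigma|a_k|\le Y_k+\Lambda r_k+e_k.\tag{21}$$

*Proof.* We have $\varphi(t_k)\le0$ and $\varphi(t_k+h+1)\ge1$. Let $t^s=\inf\{t\ge t_k:\varphi(t)\ge s\}$. Right continuity gives $\varphi(t^s)\ge s$, so $t^s>t_k$. The bound on the jumps gives the first assertion.

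Take $s=s_i$ and let $t\uparrow t^s$ in (3). We obtain a point $s'\in[s_i-\Delta,s_i]$ with $|f_{a_k}(s')|\le Y_k+\Lambda r_k+e_k$. Also $|f_{a_k}(s_i)-f_{a_k}(s')|\le\beta\Delta_0|a_k|\le\sigma|a_k|$. Now (21) follows from (7). $\square$

We call cycle $k$ *locked* if
$$|a_k|\le r_k,\qquad S_k\le Hr_k,\qquad e_k\le\eta r_k.$$

**Lemma 3.3.** *A locked cycle $k$ raises no alarm, and it satisfies $|a_{k+1}|\le r_{k+1}$ and $S_{k+1}\le Hr_{k+1}$.*

*Proof.* If $r_k=0$, all the quantities involved vanish. Otherwise we divide all signals by $r_k$, and so assume that $r_k=1$. During the cycle,
$$y(t)=P(\varphi(t))+f(\varphi(t))+d(t),$$
where $f(s)=F(t_k+s)-P(s)$ and $|d|\le\eta$. We have $|f|\le\max(S_k,2E)\le H$ on $[-h,T]$, and $f=f_{a_k}$ on $[0,1]$. Hence
$$|y(t)-P(\varphi(t))|\le H+\eta<2H.\tag{22}$$
Thus $Y_k\le\Lambda$, so there is no alarm and $r_{k+1}=\rho$. By (18), $S_{k+1}\le2E\le H\rho$.

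Fix $i$. Call a time *counted* if it satisfies the conditions in (13).

*Upper bound on $m_{k,i}$.* Apply Lemma 3.2 with $s=s_i+4w$. As $\Delta\le w/2$, there is $t'\in[t_k,t^s)$ with $\varphi(t')\in[s-w,s)$. Then $P(\varphi(t'))=-H_i$, and (22) gives $y(t')<-H_i+2H$. Every counted time $t$ therefore precedes $t'$, and so satisfies $\varphi(t)<s_i+4w$. There are two cases.

- If $|\varphi(t)-s_i|\le2w$, then $P(\varphi(t))\le H_i-\kappa(\varphi(t)-s_i)^2$. Hence $y(t)\le H_i+\Phi_i(a_k)+\eta$.
- Otherwise $P(\varphi(t))\le H_{i-1}$. Hence $y(t)\le H_i-2H$.

Since $\Phi_i(a_k)\ge f_{a_k}(s_i)\ge-H$, we conclude that $m_{k,i}\le H_i+\Phi_i(a_k)+\eta$.

*Lower bound on $m_{k,i}$.* Apply Lemma 3.2 with $s=s^*$, a maximizer in (8) for $a=a_k$. On $[t_k,t^s)$ we have $\varphi<s^*$, and so $P(\varphi)\ge-H_{i-1}$. By (22), all these times are counted. As $t\uparrow t^s$, $\varphi(t)$ tends to a point of $[s^*-\Delta,s^*]\subset[s_i-w,s_i+w]$, where $b(\cdot-s_i)=1$. By (9),
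$$m_{k,i}\ge H_i+\Phi_i(a_k)-2\kappa\Delta^2-\eta.$$

The two bounds and (10) give
$$|a_k-\hat a_k|\le\tfrac2\sigma(2\kappa\Delta^2+\eta)\le e^{-(\mu_1+\delta)T}.$$
By (17), $|a_{k+1}|\le e^{\mu_1T}|a_k-\hat a_k|\le\rho$. $\square$

### 3.3. Main stability result

**Theorem 3.4.** *Consider the plant (2) under the assumptions of Section 2.1.2, with either sensor. Let $\delta>0$ and $N\ge1$ satisfy (4). Let $h>0$, and let $\Delta$ satisfy (20), where $c_*>0$ is independent of $h$. Then there is $M>0$ with the following property. For every $\tau\in\mathcal T(h,\Delta)$, every initial condition, every $r_1\ge0$ and every bounded $\nu$, the closed loop (2), (3), (12)–(15) satisfies, for all $t\ge0$,*
$$\|z(t)\|_{H^1}+|u(t)|+|X(t)|\le Me^{-\delta t}\big(\|z_0\|_{H^1}+|u_0|+r_1\big)+M\|\nu\|_\infty.\tag{23}$$

*Proof.* Let $J=\|z_0\|_{H^1}+|u_0|+r_1$. By (5) and (6), there is $C_1$, independent of the data and of $\tau$, such that the numbers $d_k=C_1J\rho^k+\|\nu\|_\infty$ satisfy
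$$e_k\le d_k,\qquad|a_1|+S_1+r_1\le d_1.$$
To bound $S_1$ we used that $F(t)=\sum_{n\le N}z_n(1)e^{\mu_n(t-1)}$ on $[2,t_1]$. Note that $\rho d_k\le d_{k+1}\le d_k$. Set
$$R_1=\frac\Gamma\rho,\qquad R_2=HR_1+\frac E\rho\Big(R_1+\frac{2\Lambda R_1+1}\sigma\Big),$$
$$R_3=\frac\Gamma\rho\big((1+E)R_2+(E+\Lambda)R_1+1\big).$$
We show by induction that every $k$ satisfies at least one of the following statements.

- **(A)** $r_k\le R_1d_k$ and $|a_k|,S_k\le R_2d_k$.
- **(B)** Cycle $k$ is locked and $r_k\le R_3d_k$.

Statement (A) holds for $k=1$. For the induction step we distinguish three cases.

*Case 1: (B) holds.* Lemma 3.3 gives $r_{k+1}=\rho r_k\le R_3d_{k+1}$, together with $|a_{k+1}|\le r_{k+1}$ and $S_{k+1}\le Hr_{k+1}$. If $e_{k+1}\le\eta r_{k+1}$, then (B) holds at $k+1$. Otherwise $r_{k+1}<d_{k+1}/\eta\le R_1d_{k+1}$, and (A) holds at $k+1$.

*Case 2: (A) holds, and either there is no alarm or $Y_k\le d_k$.* Then (15) gives $r_{k+1}\le R_1d_{k+1}$, and we have $Y_k\le\Lambda R_1d_k$. By (21), $|a_k|\le(2\Lambda R_1+1)d_k/\sigma$. By (18), (A) holds at $k+1$.

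*Case 3: (A) holds, there is an alarm, and $Y_k>d_k$.* Then $\Lambda r_k<Y_k$ and $e_k<Y_k$, so (21) gives $|a_k|\le3Y_k/\sigma$. By (18),
$$|a_{k+1}|,\ S_{k+1}\le E(1+3/\sigma)Y_k\le r_{k+1}.$$
Also $e_{k+1}\le d_k<Y_k\le\eta r_{k+1}$. So cycle $k+1$ is locked. By (19), $r_{k+1}=\Gamma Y_k\le R_3d_{k+1}$. Thus (B) holds at $k+1$.

It follows, using (19) once more, that $|a_k|+r_k+Y_k\le Cd_k$ for all $k$. By (12) and (16), $u$ and $z-z^R$ are, during cycle $k$, linear combinations of finitely many fixed functions with coefficients $a_k$, $\hat a_k$ and $r_k$. Together with (6) and Remark 1, this proves (23) for $t\ge t_1$. For $t\le t_1$ it follows from (5). $\square$

**Remark 3.** The choice $\tau\equiv h$, $\nu=0$ is the setting of Theorems 3.1 and 4.1 of Lhachemi and Prieur (2021). Here $N$ is subject only to (4), and no feasibility condition has to be checked.

## 4. Case of an unknown bound on the delay

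### 4.1. Control strategy

The controller now keeps an integer guess $h_k$ of the bound. Set $h_1=1$, $t_1=3$ and $t_{k+1}=t_k+h_k+2$. Cycle $k$ is run according to (11)–(14) with $h_k$ in place of $h$. We write $\rho(j)$, $E(j)$, $\Lambda(j)$ and $\eta(j)$ for the constants (11) computed with the bound $j$. The update (15) is replaced by
$$(r_{k+1},h_{k+1})=\begin{cases}\big(\rho(h_k)r_k,\ h_k\big)&\text{if }Y_k\le\Lambda(h_k)r_k,\\ \big(\Gamma'(h_k)Y_k,\ h_k+1\big)&\text{otherwise (alarm),}\end{cases}\tag{24}$$
where, with $C_0$ from (1),
$$\Gamma'(j)=E(j)(1+2C_0)+2C_0/\eta(j+1).$$
This controller contains no information about the delay.

### 4.2. Truncated model for stability analysis

Define $S_k$, $e_k$ and locked cycles with $h_k$ in place of $h$. Since $t_1-h_1=2$ and $t_{k+1}-h_{k+1}\ge t_k+1$, the relations (16)–(18) hold for every cycle. If the delay is continuous, Lemma 3.3 applies to every cycle with $h_k\ge\sup\tau$.

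For $s\in[0,1]$, (16) gives $\xi(t_k+s)-r_kP(s)=\sum_{n\ge1}z_n(t_k)e^{\mu_ns}$. Hence (1) yields, for every cycle,
$$|a_k|+\sup_{s\ge1}e^{\delta s}|\zeta(t_k+s)|\le C_0\Big(\sup_{[t_k,t_k+1]}|\xi|+\Lambda(h_k)r_k\Big).\tag{25}$$

### 4.3. Main stability result

**Theorem 4.1.** *Consider the plant (2) under the assumptions of Section 2.1.2. Let $\delta>0$ and $N\ge1$ satisfy (4), and let $\nu=0$. Put $m=1$ in the Dirichlet case and $m=2$ in the Neumann case. The controller of Section 4.1 has the following property. For every $h>0$ there is $M_h>0$ such that, for every continuous $\tau:[0,\infty)\to[0,h]$, every initial condition, every $r_1\ge0$ and all $t\ge0$,*
$$\|z(t)\|_{H^1}+|u(t)|+|X(t)|\le M_he^{-\delta t}\big(\|z_0\|_{H^m}+|u_0|+r_1+\|y_0\|_\infty\big).\tag{26}$$
*Moreover, $h_k\le\lceil h\rceil+1$ for all $k$.*

*Proof.* We may assume that $h$ is an integer. Let $J$ be the sum in parentheses in (26).

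*Step 1: there are at most $h$ alarms.* Suppose that the $h$-th alarm occurs in cycle $k$, so that $h_k=h$. By the intermediate value theorem, $t-\tau(t)$ takes every value of $[t_k,t_k+1]$ during this cycle. The right-hand side of (25) is therefore at most $2C_0Y_k$. By (18) and (24),
$$|a_{k+1}|,\ S_{k+1}\le E(h)(1+2C_0)Y_k\le r_{k+1}.$$
Let $j\ge k+1$, and suppose that the cycles strictly between $k$ and $j$ raise no alarm. Then $h_j=h+1$, $r_j=r_{k+1}e^{-\delta(t_j-t_{k+1})}$ and $t_j-h_j-t_k=t_j-t_{k+1}+1$. So (25) gives
$$e_j\le2C_0Y_ke^{-\delta(t_j-t_{k+1})}\le\eta(h+1)r_j.$$
By Lemma 3.3 and induction on $j$, every cycle after $k$ is locked and raises no alarm.

Thus $h_k\le h+1$ for all $k$, and the design constants range over a finite set determined by $h$. In what follows, $C$ denotes constants that may depend on $h$, but not on $k$, on $\tau$ or on the data.

*Step 2: a bound valid for any guess.* Let $A_k=J+\max_{j\le k}e^{\delta t_j}r_j$. We claim that
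$$|a_k|+Y_k\le CA_ke^{-\delta t_k}.\tag{27}$$
For $j<k$, (24) gives either $Y_j\le\Lambda(h_j)r_j$ or $Y_j\le r_{j+1}$. Hence $|y(t)|\le CA_ke^{-\delta t}$ throughout the cycles $j<k$. By continuity, each $t\in[t_1,t_k-h]$ equals $t'-\tau(t')$ for some $t'\in[t,t+h]$. So $|\xi(t)|\le CA_ke^{-\delta t}$ on $[t_1,t_k-h]$. By (25),
$$|a_j|\le CA_ke^{-\delta t_j}\tag{28}$$
whenever $t_j+1\le t_k-h$. By (5), this also holds for $j=1$.

The remaining indices $j\le k$ are consecutive, and there are at most $h+1$ of them. Applying (18) at most $h+1$ times therefore extends (28) to all $j\le k$.

Now (16) and (6) give $|\xi(t)|\le CA_ke^{-\delta t}$ on $[t_1,t_{k+1}]$. The same bound holds on $[-h,t_1]$ by (5), because $\mathcal C$ is bounded on $H^m$. By (3), this bounds $Y_k$ and proves (27).

*Step 3: conclusion.* A cycle without alarm gives $A_{k+1}=A_k$. By (27), an alarm gives $A_{k+1}\le CA_k$. Since $A_1\le CJ$ and there are at most $h$ alarms, $\sup_kA_k\le CJ$. Hence $|a_k|+r_k+Y_k\le CJe^{-\delta t_k}$, and (26) follows as in the proof of Theorem 3.4. $\square$

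## 5. Optimality of the admissible jump size

In this section $\mu_1>0$, $\delta\ge0$ and $\nu=0$. A *causal controller* is any map from locally bounded measurable signals $y$ to inputs $u\in L^2_{\rm loc}([0,\infty))$ such that, for every $t$, the restriction of $u$ to $(0,t)$ depends only on the restriction of $y$ to $[0,t)$. It may be nonlinear and time-varying, it may have infinite memory, and it may depend on the plant and on $h$, $\Delta$ and $u_0$.

We use the initial conditions
$$z_0=\alpha\psi_1,\qquad y_0(t)=\alpha e^{\mu_1t},\qquad\alpha\in[0,1),\tag{29}$$
for which $u_0=0$. Then $\xi(t)=\alpha e^{\mu_1t}+\xi_u(t)$, where the forced response $\xi_u$ vanishes for $t\le0$.

Because the sensor and the actuator are at opposite ends, $\xi_u$ is the causal convolution of $u$ with a smooth kernel. Indeed, by the classical Liouville asymptotics, the transfer function $s\mapsto1/\mathcal B_1(\sum_js^jg_j)$ decays faster than any power on vertical lines to the right of $\mu_1$. In particular, $u\mapsto\xi_u$ is continuous from $L^2(0,t)$ to $\mathcal C^0([0,t])$.

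**Theorem 5.1.** *Consider the plant (2) under the assumptions of Section 2.1.2, with either sensor and with $\mu_1>0$. For $\delta\ge0$ set*
$$\lambda_*=e^{(\mu_1+\delta)/2},\qquad C^*=\frac{24\lambda_*^3}{(\lambda_*-1)\sqrt{1-e^{-\mu_1}}}.$$
*Let $h\ge2$ and $C^*e^{-(\mu_1+\delta)h/2}\le\Delta\le1$. Then, for every causal controller and almost every $\alpha\in[0,1)$, there is $\tau\in\mathcal T(h,\Delta)$ with values in $[h-\Delta,h]$ such that the closed-loop trajectory issued from (29) satisfies*
$$e^{\delta n}\|z(n)\|_{L^2}\to\infty\quad\text{as }n\to\infty,\ n\in\mathbb N.$$

*Proof.* Write $\mu=\mu_1$. Set $K=\lceil2/\Delta\rceil\le3/\Delta$ and $l_j=(j+1)/K-h$. Let $\epsilon=(1-e^{-\mu/K})/2$. By concavity, $\epsilon\ge(1-e^{-\mu})/(2K)$.

We shall choose instants $\bar t_j\in[l_j,l_{j+1}]$ for $j\ge0$, and put $\tau(t)=t-\bar t_j$ on $[j/K,(j+1)/K)$. Any such delay belongs to $\mathcal T(h,\Delta)$ and takes its values in $[h-\Delta,h]$. On the $j$-th interval, the measurement is the constant $y^j=\xi(\bar t_j)$.

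*Step 1: choice of the instants.* Suppose that $y^0,\dots,y^{j-1}$ have been defined. Since $l_{j+1}\le j/K$, these values determine $\xi_u$ up to time $l_{j+1}$. Set
$$c_j=-\frac{\xi_u(l_{j+1})-\xi_u(l_j)}{e^{\mu l_{j+1}}-e^{\mu l_j}}.$$
We discard $\alpha$ if $\alpha=c_j$. Otherwise, let $Q_j$ be the largest half-open dyadic interval in $[0,1)$ that contains $\alpha$ and satisfies $|Q_j|\le\epsilon\operatorname{dist}(Q_j,c_j)$.

If $Q_j\ne[0,1)$, its parent violates this condition, so $2|Q_j|>\epsilon(|\alpha-c_j|-2|Q_j|)$. Therefore
$$|Q_j|\ge\min\big(1,\epsilon|\alpha-c_j|/4\big).\tag{30}$$
Let $\alpha_j$ be the left endpoint of $Q_j$, and define
$$y^j=\tfrac12\big(\alpha_je^{\mu l_j}+\xi_u(l_j)+\alpha_je^{\mu l_{j+1}}+\xi_u(l_{j+1})\big).$$
A direct computation gives
$$\begin{aligned}\xi(l_{j+1})-y^j&=(\alpha-\alpha_j)e^{\mu l_{j+1}}+\epsilon(\alpha_j-c_j)e^{\mu l_{j+1}},\\ \xi(l_j)-y^j&=(\alpha-\alpha_j)e^{\mu l_j}-\epsilon(\alpha_j-c_j)e^{\mu l_{j+1}}.\end{aligned}$$
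Since $|\alpha-\alpha_j|\le\epsilon|\alpha_j-c_j|$, the product of these two numbers is nonpositive. As $\xi$ is continuous, we can choose $\bar t_j\in[l_j,l_{j+1}]$ with $\xi(\bar t_j)=y^j$.

*Step 2: the information received.* Let $I_j(\alpha)=Q_0\cap\dots\cap Q_{j-1}$, which is the smallest of these dyadic intervals. Put $I_j=[0,1)$ for $j\le0$.

Every $\alpha'\in I_j(\alpha)$ produces the same $c_i$, $Q_i$ and $y^i$ as $\alpha$ for all $i<j$. This follows by induction on $i$: equal past measurements give the same $c_i$, maximality then gives the same $Q_i$, and hence the same $y^i$. Consequently the intervals $I_j(\alpha)$, which we call the *cells of level $j$*, partition $[0,1)$ up to a countable set. The input on $(0,j/K)$ is the same for all $\alpha$ in one such cell.

Set $n_0=\lfloor h\rfloor-2\ge0$. If $nK\le j<(n+1)K$, then $l_{j+1}\le n+2-h\le n-n_0$. So the corresponding $K$ numbers $c_j$ are constant on each cell of level $(n-n_0)K$.

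*Step 3: the cells shrink slowly.* Let $I$ be an interval and let $\mathcal S$ be a set of at most $K$ points. The points within distance $x$ of $\mathcal S$ form a set of measure at most $2Kx$. By rearrangement,
$$\int_I\operatorname{dist}(\alpha,\mathcal S)^{-1/2}\,d\alpha\le\int_0^{|I|}(2K/v)^{1/2}\,dv=2\sqrt{2K|I|}.\tag{31}$$
Define
$$\omega_n=\int_0^1|I_{nK}(\alpha)|^{-1/2}\,d\alpha=\sum_{I\text{ cell of level }nK}|I|^{1/2},$$
so that $\omega_n=1$ for $n\le0$. For $n\ge0$, (30) gives
$$|I_{(n+1)K}|^{-1/2}\le|I_{nK}|^{-1/2}+2\epsilon^{-1/2}\max_{nK\le j<(n+1)K}|\alpha-c_j|^{-1/2}.$$
We integrate, applying (31) to the last term on each cell of level $(n-n_0)K$. This yields
$$\omega_{n+1}\le\omega_n+D\,\omega_{n-n_0},\qquad D=4\sqrt{2K/\epsilon}\le\frac{24}{\Delta\sqrt{1-e^{-\mu}}}.$$
Since $n_0>h-3$, the assumption on $\Delta$ gives $D<\lambda_*^{n_0}(\lambda_*-1)$. Choose $\lambda\in(1,\lambda_*)$ with $D\le\lambda^{n_0}(\lambda-1)$. By induction, $\omega_n\le\lambda^{n+n_0}$ for all $n\ge-n_0$.

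*Step 4: conclusion.* The first mode has the form $z_1(n)=e^{\mu n}(\alpha-\gamma_n)$, where $\gamma_n$ depends only on the input on $(0,n)$. Hence $\gamma_n$ is constant on each cell of level $nK$. Using (31) with a single point, we get
$$\sum_{n\ge0}\int_0^1\big(e^{\delta n}|z_1(n)|\big)^{-1/2}d\alpha\le2\sqrt2\sum_{n\ge0}\lambda_*^{-n}\omega_n<\infty.$$
So $e^{\delta n}|z_1(n)|\to\infty$ for almost every $\alpha$. Finally, $\|z(n)\|_{L^2}\ge|z_1(n)|\,\|\psi_1\|_{L^2}$. $\square$

**Remark 4.** Let $\mu_1,\delta>0$. Let $\Delta^*(h)$ be the supremum of the $\Delta$ for which some causal controller gives $\sup_te^{\delta t}\|z(t)\|_{L^2}<\infty$ for all initial conditions and all $\tau\in\mathcal T(h,\Delta)$. Theorems 3.4 and 5.1 show that
$$c_*e^{-(\mu_1+\delta)h/2}\le\Delta^*(h)\le C^*e^{-(\mu_1+\delta)h/2}$$
as soon as $h\ge2$ and the right-hand side is at most $1$. The same bounds hold if the delay is also known to lie in $[h-\Delta,h]$. This additional knowledge therefore improves the margin by at most a constant factor.

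Call a causal controller *averaging* if, for every $t$, uniformly bounded almost everywhere convergence of measurements on $[0,t]$ implies convergence of the inputs in $L^2(0,t)$. Linear observers and predictors that receive $y$ as a forcing term, including the controller of Lhachemi and Prieur (2021), are averaging. The peak values (13) do not have this continuity property, and the next result shows that it has to be given up.

**Corollary 5.2.** *Under the assumptions of Theorem 5.1, fix an averaging controller. For almost every initial condition (29), there is no $M$ such that $\|z(t)\|_{L^2}\le Me^{-\delta t}$ for all $t\ge0$ and all smooth delays with values in $[h-\Delta,h]$.*

*Proof.* Take $\alpha$ and $\tau$ from the proof of Theorem 5.1. By mollification, there are smooth delays $\tau^{(l)}$ with values in $[h-\Delta,h]\subset[1,h]$ that converge to $\tau$ almost everywhere.

Suppose that the outputs $\xi^{(l)}$ converge to $\xi$ uniformly on $[-h,n]$, which is true for $n=0$. Then the measurements converge boundedly and almost everywhere on $[0,n+1]$. So the inputs converge in $L^2(0,n+1)$, and the outputs converge uniformly on $[-h,n+1]$. By induction the inputs converge on every bounded interval, so $z_1^{(l)}(n)\to z_1(n)$ for every $n$. A bound uniform in $l$ would contradict $e^{\delta n}|z_1(n)|\to\infty$. $\square$

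## 6. Extension to input and output delays

Suppose now that the boundary condition is $\mathcal B_1z(t)=u(t-h_u)$, with a known constant $h_u>0$, and that $u=0$ for negative times. For a known constant output delay, this is the setting of Lhachemi and Prieur (2021, Theorem 6.1).

**Theorem 6.1.** *Under the assumptions of Section 2.1.2, let $\delta>0$ and $N\ge1$ satisfy (4). Let $h>0$ and $0\le\Delta\le c_*e^{-(\mu_1+\delta)(h+h_u)/2}$. Design the controller of Section 3.1 for the bound $h+h_u$, and advance its clock by $h_u$. Then there is $M>0$ such that, for every $\tau\in\mathcal T(h,\Delta)$, every initial condition with $\mathcal B_1z_0=0$, every $r_1\ge0$ and every bounded $\nu$,*
$$\|z(t)\|_{H^1}\le Me^{-\delta t}\big(\|z_0\|_{H^1}+r_1\big)+M\|\nu\|_\infty,\qquad t\ge0.$$

*Proof.* Let $\tilde u(t)=u(t-h_u)$ be the input that reaches the plant. It is the output of the unshifted controller fed with $\tilde y(t)=y(t-h_u)$. That controller produces zero and ignores its measurement until time $h+h_u+2$, which is consistent with the zero input history.

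The signal $\tilde y$ has the form (3) with delay $h_u+\tau(t-h_u)$. Extended as a constant on $[0,h_u]$, this delay belongs to $\mathcal T(h+h_u,\Delta)$. The result follows from Theorem 3.4. $\square$

## 7. Conclusion

For 1-D reaction-diffusion PDEs with a noise-free boundary sensor, a bounded continuous measurement delay does not limit the achievable decay rate, even when nothing else is known about it. Jumps of the delay do limit it. For an unstable plant and a large delay bound $h$, the admissible jump size is $e^{-(\mu_1+\delta)h/2}$ up to constant factors.

The design uses the exact coefficients of the plant, and we have not tried to optimize the overshoot constants, which depend on $h$. Robustness to model errors, and to noise when no bound on the delay is known, is not addressed here.

## References

Ambainis, A., Bloch, S. A., & Schweizer, D. L. (2002). Delayed binary search, or playing twenty questions with a procrastinator. *Algorithmica, 32*, 641–650.

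Brockett, R. W., & Liberzon, D. (2000). Quantized feedback stabilization of linear systems. *IEEE Transactions on Automatic Control, 45*, 1279–1289.

Fattorini, H. O., & Russell, D. L. (1971). Exact controllability theorems for linear parabolic equations in one space dimension. *Archive for Rational Mechanics and Analysis, 43*, 272–292.

Fattorini, H. O., & Russell, D. L. (1974). Uniform bounds on biorthogonal functions for real exponentials with an application to the control theory of parabolic equations. *Quarterly of Applied Mathematics, 32*, 45–69.

Fu, M., & Barmish, B. R. (1986). Adaptive stabilization of linear systems via switching control. *IEEE Transactions on Automatic Control, 31*, 1097–1103.

Karafyllis, I., & Krstic, M. (2013). Delay-robustness of linear predictor feedback without restriction on delay rate. *Automatica, 49*. arXiv:1207.4552.

Katz, R., & Fridman, E. (2020). Constructive method for finite-dimensional observer-based control of 1-D parabolic PDEs. *Automatica, 122*, 109285.

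Katz, R., & Fridman, E. (2021). Delayed finite-dimensional observer-based control of 1-D parabolic PDEs. *Automatica, 123*, 109364.

Katz, R., & Fridman, E. (2022). Delayed finite-dimensional observer-based control of 1D parabolic PDEs via reduced-order LMIs. *Automatica, 142*. arXiv:2011.10780.

Laroche, B., Martin, P., & Rouchon, P. (2000). Motion planning for the heat equation. *International Journal of Robust and Nonlinear Control, 10*, 629–643.

Lhachemi, H., & Prieur, C. (2021). Boundary output feedback stabilization of reaction-diffusion PDEs with delayed boundary measurement. arXiv:2106.13637.

Liberzon, D., & Nešić, D. (2007). Input-to-state stabilization of linear systems with quantized state measurements. *IEEE Transactions on Automatic Control, 52*, 767–781.

Martin, P., Rosier, L., & Rouchon, P. (2016). Null controllability of one-dimensional parabolic equations by the flatness approach. *SIAM Journal on Control and Optimization, 54*, 198–220.

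Middleton, R. H., & Miller, D. E. (2007). On the achievable delay margin using LTI control for unstable plants. *IEEE Transactions on Automatic Control, 52*, 1194–1207.

Miller, D. E., & Davison, D. E. (2005). Stabilization in the presence of an uncertain arbitrarily large delay. *IEEE Transactions on Automatic Control, 50*, 1074–1089.

Nair, G. N., & Evans, R. J. (2004). Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM Journal on Control and Optimization, 43*, 413–436.

Pazy, A. (1983). *Semigroups of linear operators and applications to partial differential equations*. Springer.

Wakaiki, M., Okano, K., & Hespanha, J. P. (2017). Stabilization of systems with asynchronous sensors and controllers. *Automatica, 81*. arXiv:1601.07888.

Wang, P., & Fridman, E. (2024). Delayed finite-dimensional observer-based control of 2D linear parabolic PDEs. arXiv:2401.07246.

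Zhang, K.-K., Fridman, E., & Wang, P. (2026). Fixed-time stabilization of systems with nilpotent matrices in the presence of large unknown delays. arXiv:2607.24595.

## Appendix. Technical lemmas

*Proof of Lemma 2.1.* Variation of constants gives $g_j(x)=\int_0^xG(x,x')g_{j-1}(x')\,dx'$, where $G(x',x')=0$ and $|\partial_xG|\le C$. Thus $|G(x,x')|\le C(x-x')$, and by induction
$$|g_j(x)|\le\|g_0\|_\infty\frac{C^jx^{2j}}{(2j)!}.$$
We also have $\|g_j'\|_\infty\le C\|g_{j-1}\|_\infty$, and the differential equation bounds $g_j''$. After enlarging $C$, we obtain $\|g_j\|_{\mathcal C^2}\le C^{j+1}/(2j)!$.

Since $(2j)!\ge(j!)^2$, the series defining $Z[f]$ and all its time derivatives converge in $\mathcal C^2([0,1])$, locally uniformly in $t$. Termwise differentiation gives $\mathcal AZ=\sum_{j\ge1}f^{(j)}g_{j-1}=Z_t$. The conditions at $x=0$ follow from those on the $g_j$.

Finally, $\sum_j\mu_n^jg_j$ solves $\mathcal Ag=\mu_ng$ with the same Cauchy data at $0$ as $\psi_n$. It therefore equals $\psi_n$, and $\mathcal B_1\psi_n=0$. $\square$

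*Proof of Lemma 3.1.* Comparing the values at $s^*$ and at $s_i$ gives
$$\kappa(s^*-s_i)^2\le f_a(s^*)-f_a(s_i)\le\beta|s^*-s_i|.$$
So $|s^*-s_i|\le\beta/\kappa=\Delta_0$. In particular, $s^*$ is an interior maximizer, and hence a critical point. The second derivative of the maximized function is bounded in absolute value on $[0,1]$ by $\beta+2\kappa\le3\kappa$. Taylor's formula gives (9).

Let $|a'|\le1$, and let $s'$ be a maximizer in (8) for $a'$. Then
$$f_{a-a'}(s')\le\Phi_i(a)-\Phi_i(a')\le f_{a-a'}(s^*).$$
Both bounds differ from $f_{a-a'}(s_i)$ by at most $\beta\Delta_0|a-a'|\le\sigma|a-a'|$. By (7), $|\Phi(a)-\Phi(a')|_\infty\ge\sigma|a-a'|$. Taking $a'=\mathcal D(v)$ and using its minimality, we obtain
$$\sigma|\mathcal D(v)-a|\le|\Phi(\mathcal D(v))-v|_\infty+|v-\Phi(a)|_\infty\le2|v-\Phi(a)|_\infty,$$
which is (10). $\square$
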